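# Every Finite Bounded Poset Is an Interval in the Partial Order of Graphical Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear structural equation models on acyclic directed mixed graphs are partially ordered by their equality constraints. Van Ommen and Roelfsema (2026) found that this order is not graded once non-ancestral graphs are allowed, while their computations on up to five variables suggested that it is graded for ancestral graphs. We show that with enough variables, anything can occur: every bounded poset with $m$ elements is isomorphic to an interval of models on $O(m^3)$ variables. The interval is taken among all acyclic directed mixed graphs, but each of its elements is the model of a maximal ancestral graph. The result therefore holds for all classes in between. In particular, gradedness and the generalized Meek conjecture fail for maximal ancestral graphs on sufficiently many nodes. We also show that deciding whether one such model covers another is coNP-complete.

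**Keywords:** Structural Equation Model; Ancestral Graph; Equality Constraint; Partial Order; Meek's Conjecture.

## 1. Introduction

Many algorithms for causal discovery move step by step between nested models. For directed acyclic graphs (DAGs), this works because any two nested models are connected by a chain in which each step adds one edge. This was conjectured by Meek (1998) and proved by Chickering (2002).

Latent confounders call for graphs with bidirected edges, and much less is known about the order on their models. Van Ommen and Roelfsema (2026) computed it on four and five nodes, for DAGs and six larger classes. For the four classes that contain non-ancestral graphs, they found two nested models whose dimensions differ by two, with no model between them. For ancestral and maximal ancestral graphs they found no such pair, and asked for a proof of gradedness and of Meek's conjecture in these classes.

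One may hope that at least some weaker form of regularity survives. We show that this is not so for any property that passes to intervals: in all six classes, every finite bounded poset occurs as an interval. Section 3 translates a system of Boolean equations into one graph per solution. Section 4 proves that no other mixed graph, with or without bows, defines a model between those of the least and the greatest solution.

To our knowledge, the five-node examples of Van Ommen and Roelfsema are the strongest earlier negative results on this order. Claassen and Bucur (2022) and Hu and Evans (2024) give greedy searches over maximal ancestral graphs, and the latter assume Meek's conjecture to speed up their search. Taeb et al. (2026) define distances between graphs from the covering relations of model posets. Ansanelli et al. (2026) study a related order that also reflects inequality constraints.

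## 2. Preliminaries

### 2.1. Graph Classes

An *acyclic directed mixed graph (ADMG)* has directed and bidirected edges, and no directed cycle. A *bow* is a pair of nodes joined by edges of both kinds. We write $\mathrm{an}_H$ and $\mathrm{de}_H$ for ancestors and descendants in $H$, counting a node as its own ancestor.

A path *connects* $x$ and $y$ given $Z$ if its colliders are in $\mathrm{an}_H(Z)$ and its other interior nodes are outside $Z$. All nodes of such a path lie in $\mathrm{an}_H(\{x,y\}\cup Z)$. If there is no such path, we write $x\perp y\mid Z$ (m-separation). Otherwise we call $x$ and $y$ *dependent* given $Z$.

An ADMG is *ancestral* if no bidirected edge joins a node to one of its ancestors. It is *maximal ancestral (a MAG)* if moreover every nonadjacent pair is separated by some set (Richardson and Spirtes, 2002). We do not use undirected edges. The six classes are the MAGs, ancestral graphs, maximal arid graphs, arid graphs (Shpitser et al., 2018), bow-free ADMGs, and all ADMGs. We only need that each contains the MAGs.

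The following rules are familiar from constraint-based discovery (Spirtes et al., 1999; Claassen and Heskes, 2011).

**Lemma 1.** *Suppose $x\perp y\mid Z$ in an ADMG $H$.*

*(a) Then $x\perp y\mid Z\cap\mathrm{an}_H(\{x,y\})$.*

*(b) A node $c\notin\{x,y\}\cup Z$ that is dependent on both $x$ and $y$ given $Z$ is not in $\mathrm{an}_H(\{x,y\})$.*

*Proof.* Form an undirected graph on $\mathrm{an}_H(\{x,y\}\cup Z)$ by joining two nodes if some path between them in this set has only colliders in its interior. Then $x\perp y\mid Z$ iff $Z$ separates $x$ from $y$ in this graph (Richardson, 2003). A smaller ancestral set gives a subgraph, which proves (a). If $c\in\mathrm{an}_H(\{x,y\})$, then $c$ is a node of this graph, so $Z$ separates it from $x$ or from $y$. The ancestral set for that pair is no larger, which proves (b). ∎

### 2.2. Algebraic Models

The model $\mathcal M(H)$ of an ADMG on $n$ nodes consists of the covariance matrices

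$$\Sigma=\phi(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$

where $\Lambda$ is supported on the directed edges, and $\Omega$ is positive definite and supported on the diagonal and the bidirected edges. The *algebraic model* $\overline{\mathcal M}(H)$ is its Zariski closure. It is irreducible, so nested algebraic models of equal dimension coincide (Cox et al., 2015).

We have $x\perp y\mid Z$ in $H$ iff the minor $\det\Sigma_{\{x\}\cup Z,\{y\}\cup Z}$ vanishes on $\mathcal M(H)$ (Spirtes et al., 1998; Koster, 1999). Hence separations pass from larger models to smaller ones, and dependences pass from smaller models to larger ones.

At $(\Lambda,\Omega)=(0,I)$, the differential of $\phi$ is $d\Omega+d\Lambda+d\Lambda^T$; Nowzohour et al. (2017) use this to compare skeletons. For a bow-free graph $G$ with edge set $E(G)$, it follows that the variances and the covariances of adjacent pairs are algebraically independent, and that the parameters are algebraic over them. In particular, $\dim\overline{\mathcal M}(G)=n+|E(G)|$.

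**Lemma 2.** *Let $G$ be bow-free, and suppose $x\perp y\mid Z_{xy}$ in $G$ for each nonadjacent pair $\{x,y\}$. If these separations also hold in an ADMG $H$, then $\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G)$.*

*Proof.* At $\Sigma=I$, the minor for $\{x,y\}$ has differential $\pm d\sigma_{xy}$. So near $I$, the common zeros of these minors form a manifold of dimension $n+|E(G)|$. The parametrization of $G$ is an immersion into it of the same dimension, and thus covers a neighbourhood of $I$ in it. Therefore all parameters of $H$ near $(0,I)$ map into $\mathcal M(G)$, and these parameters are Zariski dense. ∎

### 2.3. Partially Ordered Sets

The *interval* $[M,N]$ of a poset consists of the elements between $M$ and $N$. If it has exactly two elements, $N$ *covers* $M$. A poset is *bounded* if it has a least element $\hat0$ and a greatest element $\hat1$. Every interval of a poset of models is finite and bounded. Our main result is the converse.

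**Theorem 3.** *There is a constant $C$ with the following property. For every bounded poset $P$ with $m$ elements and every $n\ge Cm^3$, the poset of algebraic models of $n$-node ADMGs has an interval isomorphic to $P$ that consists entirely of models of MAGs. It is therefore an interval in each of the six classes.*

We describe $P$ by a *system*: a list of equations $\alpha_i=\alpha_j\vee\alpha_k$ or $\alpha_i=\alpha_j\wedge\alpha_k$ in Boolean variables, where indices may coincide. Its *size* is the number of variables plus the number of equations. Its solutions are ordered coordinatewise, and always include the constant vectors $\mathbf 0$ and $\mathbf 1$. The next lemma is an economical version of Birkhoff's (1937) representation by up-sets.

**Lemma 4.** *Every bounded poset $P$ with $m\ge2$ elements is isomorphic to the solution set of a system of size $O(m^3)$.*

*Proof.* List $P\setminus\{\hat0\}$ as $a_1=\hat1,a_2,\dots,a_{m-1}$, such that each initial segment is an up-set. Write ${\uparrow}a=\{b:b\ge a\}$. Take a variable $\alpha_U$ for each set

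$$U={\uparrow}a\cap{\uparrow}b\cap\{a_1,\dots,a_l\},\qquad a,b\ne\hat0,\quad 1\le l<m.$$

Impose $\alpha_{{\uparrow}a\cap{\uparrow}b}=\alpha_{{\uparrow}a}\wedge\alpha_{{\uparrow}b}$. For each $U$ with $|U|\ge2$ and last element $e$, also impose $\alpha_U=\alpha_{U\setminus\{e\}}\vee\alpha_{{\uparrow}e}$. Each $a\in P$ gives the solution in which $\alpha_U=1$ iff $a\in U$, and this map is an order embedding.

Conversely, given a solution, put $L=\{a\ne\hat0:\alpha_{{\uparrow}a}=1\}$. By induction on $|U|$, we have $\alpha_U=1$ iff $U$ meets $L$. Thus $L$ is closed downwards in $P\setminus\{\hat0\}$. By the first family of equations, any two elements of $L$ have a common upper bound in $L$. So the solution is that of the greatest element of $L$, or that of $\hat0$ if $L$ is empty. ∎

Adding isolated nodes to both endpoints does not change an interval, because they are isolated in every graph in between. So Theorem 3 follows from Lemma 4 and the next theorem.

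**Theorem 5.** *For every system of size $s$ there are MAGs $G_\alpha$, one for each solution $\alpha$, on a common set of $O(s)$ nodes, such that*

1. *$\overline{\mathcal M}(G_\alpha)\subseteq\overline{\mathcal M}(G_\beta)$ iff $\alpha\le\beta$;*
2. *every ADMG $H$ with $\overline{\mathcal M}(G_{\mathbf 0})\subseteq\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G_{\mathbf 1})$ has the same algebraic model as some $G_\alpha$.*

*Each $G_\alpha$ can be computed from the system and $\alpha$ in polynomial time.*

## 3. Constructing Graphs from Boolean Equations

The idea is as follows. Suppose $z\perp r\mid u$, and $w$ is adjacent to $r$. If $z$ and $w$ are dependent given $u$, then $w$ cannot be an ancestor of $r$. Neither can a child $u'$ of $w$. This in turn rules out a separation of $r$ from a further node $w'$ for which $u'$ would have to be an ancestor of $r$. So one dependence forces another. We close such chains into rings, one per Boolean variable, and let the rings interact through gates.

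### 3.1. Junctions

The graphs are assembled from the three kinds of *junction* in Table 1. A junction has *inner nodes* and *sinks*. Its sinks are *in-sinks* $z$ or *readers* $r$. Labels in square brackets are indices of Boolean variables, and the *value* of an object labelled $i$ is $\alpha_i$.

**Table 1:** The junctions.

| | Relay for $i$ | Gate $\alpha_i=\alpha_j\vee\alpha_k$ | Gate $\alpha_i=\alpha_j\wedge\alpha_k$ |
|---|---|---|---|
| Inner nodes | $u,w$ | $u_1,u_2,h,w$ | $u,h,w$ |
| First switch | $(z,w\mid u)$ [$i$] | $(z_1,w\mid u_1,h)$ [$j$] | $(z_1,w\mid u,h)$ [$i$] |
| Second switch | none | $(z_2,w\mid u_2)$ [$k$] | $(z_2,h\mid u)$ [$k$] |
| Readers | one or two | $r_1,r_2$, one per switch | $r_1,r_2$, one per switch |
| In-ports | $(u,z)$ [$i$] | $(u_1,z_1)$ [$j$], $(u_2,z_2)$ [$k$], $(h,z_1)$ [$i$] | $(h,z_1)$ [$j$], $(u,z_2)$ [$k$] |
| Extra statement | none | $(u_1,h\mid\varnothing)$ | $(z_2,w\mid u)$ |
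| Extra directed edges | none | $h\to w$ iff $(\alpha_j,\alpha_k)=(0,1)$ | $u\to w$ and $u\to z_1$; $h\to w$ iff $\alpha_k=0$ |

Each reader $r$ of a switch $(z,q\mid Z)$ contributes an *out-port* $(q,r)$ with the label of the switch, and a statement $(z,r\mid Z)$. These statements and the extra statement are *permanent*. The statements *in force* for a solution $\alpha$ are the permanent ones and the switches of value 0.

For a junction $J$, define the graph $J_\alpha$ as follows. Two nodes $x,y$ are nonadjacent iff a statement $(x,y\mid Z)$ is in force. Every other pair is joined by one edge. The directed edges are:

- $c\to r$, for each reader $r$ of a switch $(z,q\mid Z)$ and each $c\in Z$;
- $c\to v$, for each in-port or out-port $(c,v)$ of value 0;
- the extra directed edges in Table 1.

All remaining edges are bidirected. In each case the directed edges are acyclic and transitive, so $J_\alpha$ is ancestral.

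Let $D(c)$ be the set of nodes other than $c$ that can be reached from $c$ along the edges that these rules may direct. It is empty for sinks, and otherwise:

- In a relay, $D(w)$ is the set of readers, and $D(u)=D(w)\cup\{z\}$.
- In a $\vee$-gate, $D(u_l)=\{z_l,r_l\}$, $D(h)=\{z_1,w,r_1,r_2\}$ and $D(w)=\{r_1,r_2\}$.
- In a $\wedge$-gate, $D(u)=\{z_1,z_2,w,r_1,r_2\}$, $D(h)=\{z_1,w,r_1,r_2\}$ and $D(w)=\{r_1\}$.

**Lemma 6.** *Every statement in force is a separation in $J_\alpha$.*

*Proof.* Consider a switch $(z,q\mid Z)$ with reader $r$. The nodes of $Z$ have no parents, and all parents of $z$ are in $Z$.

If the value is 1, then $Z\cup\{z,r\}$ is ancestral. Within this set, all edges at $r$ come from its parents $Z$. So $z\perp r\mid Z$.

If the value is 0, then all parents of $q$ are in $Z$, so $Z\cup\{z,q,r\}$ is ancestral. A connecting path from $z$ to $q$ or to $r$ would begin with a bidirected path from $z$ through $Z$ to $q$. This is impossible if all of $Z$ are parents of $z$, or all are parents of $q$. The only other case is the first switch of a $\vee$-gate with $(\alpha_j,\alpha_k)=(0,1)$. There $u_1\to z_1$ and $h\to w$, so the path would need the absent edge $h\leftrightarrow u_1$.

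In a $\wedge$-gate, $w$ has the same parents as $r_2$, so the same argument gives $z_2\perp w\mid u$. In a $\vee$-gate, $u_1$ and $h$ are nonadjacent and have no parents. ∎

### 3.2. Linking the Junctions

A *link* goes from an out-port of one junction to an in-port of another. Each variable $i$ gets a *ring*, which is a directed cycle of links. It consists of *runs* of twelve relays for $i$ with one reader each, and has one *station* between consecutive runs. (Without stations, it is a single closed run.) A station is one of the following:

- a *sender*, a relay for $i$ whose second out-port is linked elsewhere;
- a *receiver*, a relay for $i$ whose in-port gets a second link;
- a passage through a gate.

To *impose* $\alpha_i\le\alpha_j$, we link a new sender on ring $i$ to a new receiver on ring $j$. Each equation gets its own gate and its own stations.

- For $\alpha_i=\alpha_j\vee\alpha_k$, ring $j$ enters the gate at $(u_1,z_1)$ and leaves at $(w,r_1)$. Ring $k$ enters at $(u_2,z_2)$ and leaves at $(w,r_2)$. A sender on ring $i$ is linked to $(h,z_1)$. We impose $\alpha_j\le\alpha_i$ and $\alpha_k\le\alpha_i$.
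- For $\alpha_i=\alpha_j\wedge\alpha_k$, ring $k$ enters at $(u,z_2)$ and leaves at $(h,r_2)$. A sender on ring $j$ is linked to $(h,z_1)$, and $(w,r_1)$ is linked to a receiver on ring $i$. We impose $\alpha_i\le\alpha_j$ and $\alpha_i\le\alpha_k$.

Every out-port has exactly one link, and no two gates are linked. For a solution $\alpha$, the value never decreases along a link. Every cycle of links, ignoring directions, contains a run, and so has length at least twelve.

The graph $G_\alpha$ is obtained from the graphs $J_\alpha$ in two steps.

1. For each link from $(q,r)$ to $(c,z)$, identify $r$ with $z$, and call this node the *shared sink*. Add *link edges* $q\to y$ for all $y\in(\{c\}\cup D(c))\setminus\{z\}$.
2. For each node $x$ present so far, add an *anchor* $p_x$ with edges $p_x\to y$ for all $y\in\{x\}\cup D(x)$. Give each anchor two *pendants*, new nodes whose only edge points into it.

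There are $O(s)$ nodes. Let $\vec G$ be the directed graph of all edges that the rules may direct, with ancestors $\mathrm{An}$ and descendants $\mathrm{De}$. Let $Q_J$ consist of the anchors of the nodes of $J$, together with the nodes $q$ of the links entering $J$.

A link edge into a relay leads only to $u$ and to sinks. So a directed walk in $\vec G$ uses at most two link edges, and $\vec G$ is acyclic. It also follows that all ancestors, descendants and neighbours of nodes of $J$ belong to junctions within five links of $J$, where anchors and pendants are counted with their node. These junctions form a tree. Removing $J$ from it leaves one *branch* for each link at $J$. We regard a branch as a set of nodes, omitting the nodes of $J$ and their anchors and pendants.

**Lemma 7.** *(a) No edge joins two different branches. The branch of a link is attached to $J$ only at the link's shared sink and through its link edges.*

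*(b) In $\vec G$, a descendant of a node of $J$ lies in $J$ or in the branch of an outgoing link. In particular, it is not in $Q_J$.*

*(c) If a directed path in $\vec G$ or $G_\alpha$ leaves $J$ and returns, it does so from $q$ to $r$ for some out-port $(q,r)$ of $J$, and $q\to r$ is an edge of the same graph.*

*Proof.* Every edge lies in a junction, is a link edge, or is incident to an anchor. A junction other than $J$ contains a node of $J$ only if it is in the branch of a link with that node as shared sink. This gives (a). Sinks have no children, so a directed path can leave $J$ only along a link edge of an outgoing link. It can return only at that link's shared sink, where it ends. This gives (b) and the first half of (c).

Let $(c,z)$ be the in-port of that link. By (a) and (b) for the next junction, the last edge of the path starts in $\{c\}\cup D(c)$. By Table 1, only $c$ in this set can be a parent of $z$. So in $G_\alpha$ the in-port has value 0. Then so does the out-port, and $q\to r$ is present. ∎

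### 3.3. Separating Sets

For each pair that is nonadjacent in $G_{\mathbf 0}$, we fix a set that does not depend on $\alpha$. If $x$ and $y$ lie in a common junction $J$, with statement $(x,y\mid Z)$, put $Z_{xy}=Z\cup Q_J$. Otherwise put $Z_{xy}=\mathrm{An}(\{x,y\})\setminus\{x,y\}$.

**Proposition 8.** *If $x$ and $y$ are nonadjacent in $G_\alpha$, then $x\perp y\mid Z_{xy}$ in $G_\alpha$. Moreover, $G_\alpha$ is a MAG.*

*Proof.* First let $x,y\in J$, and suppose a path connects them given $Z\cup Q_J$. It cannot visit an anchor of a node of $J$, which would be a noncollider in $Q_J$. By Lemma 7(a), each excursion from $J$ stays in one branch and uses a link edge of the corresponding link.

For an incoming link, the tail $q\in Q_J$ of that edge blocks the path. For an outgoing link, the excursion runs from $q$ to the shared sink $r$, and starts with an edge out of $q$. Its first collider would be a descendant of $q$ outside $J$ and an ancestor of $Z\cup Q_J$, which Lemma 7(b,c) excludes. So the excursion is a directed path, and we can replace it by the edge $q\to r$.

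We obtain a path in $J_\alpha$. By Lemma 7(b,c), its colliders are ancestors of $Z$ within $J_\alpha$. This contradicts Lemma 6.

Now suppose $x$ and $y$ share no junction. All interior nodes of a connecting path lie in $Z_{xy}$. So they are colliders, and none is a sink. None is an anchor either: the path would join its two pendants, of which it is not an ancestor. The interior nodes are therefore inner nodes. They are joined by bidirected edges, so they lie in one junction $J$.

Both endpoints are then in $J\cup Q_J$, and we may assume $x\in Q_J$. The next node $c$ is a child of $x$ and lies in $\mathrm{An}(\{x,y\})$. By Lemma 7(b,c), $y\in J$ and $y\in D(c)$. But then $x$ and $y$ are joined by an anchor edge, a link edge, or the edge of an out-port, a contradiction.

Finally, all bidirected edges lie in junctions, so $G_\alpha$ is ancestral by Lemma 7(c). It is maximal by what we just proved. ∎

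Part 1 of Theorem 5 follows. If $\alpha\le\beta$, every nonadjacent pair of $G_\beta$ is nonadjacent in $G_\alpha$, so Lemma 2 gives the inclusion. If $\alpha_i>\beta_i$, a switch labelled $i$ is an edge in $G_\alpha$ and is separated in $G_\beta$, so the inclusion fails.

## 4. Results on the Partial Orders

Fix an ADMG $H$ with $\overline{\mathcal M}(G_{\mathbf 0})\subseteq\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G_{\mathbf 1})$. Every separation of $G_{\mathbf 1}$ and every dependence of $G_{\mathbf 0}$ holds in $H$. In particular, nodes adjacent in $H$ are adjacent in $G_{\mathbf 1}$. Nodes adjacent in $G_{\mathbf 0}$ are dependent in $H$ given any set.

### 4.1. Reading a Solution from an Intermediate Model

**Lemma 9.** *Without changing its model, we may assume that $H$ has the same edges at pendants as $G_{\mathbf 1}$. Then:*

*(a) $\mathrm{de}_H(x)\subseteq\mathrm{De}(x)$ for every node $x$.*

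*(b) A pair joined in $G_{\mathbf 1}$ by an anchor edge or link edge is joined in $H$ by at most that same directed edge.*

*(c) For each link from $(q,r)$ to $(c,z)$, we have $q\in\mathrm{an}_H(c)$.*

*Proof.* A pendant $p'$ of $p_x$ is dependent on $p_x$, which is its only possible neighbour. So they are adjacent in $H$. The two pendants are marginally separated, so all these edges have an arrowhead at $p_x$. An edge $p'\leftrightarrow p_x$ can be absorbed into $p'\to p_x$ by regressing the error of $p_x$ on that of $p'$. This preserves the model.

For $y\in\{x\}\cup D(x)$, the set $Z_{p'y}$ contains $p_x$. So no edge from $y$ has an arrowhead at $p_x$. This proves (b) for anchors. It also shows that the nodes other than pendants that are marginally dependent on $p_x$ are exactly its descendants in $H$.

These descendants include $x$, by $G_{\mathbf 0}$. They lie in $\{p_x\}\cup\mathrm{De}(x)$, by $G_{\mathbf 1}$. This gives (a). By (a) and the acyclicity of $\vec G$, no other child of $p_x$ is an ancestor of $x$. So $p_x\to x$ is an edge of $H$.

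For a link edge $q\to y$, the nodes $p_q$ and $y$ are nonadjacent, and their separating set contains $q$. As $p_q\to q$ is present, no edge from $y$ has an arrowhead at $q$. This completes (b).

For (c), $p_q$ and $c$ are marginally dependent in $G_{\mathbf 0}$, so $H$ has a directed path from $p_q$ to $c$. Its second node lies in $\{q\}\cup D(q)$. By Lemma 7, only $q$ in this set has $c$ as a descendant in $\vec G$. ∎

Call a switch $(z,q\mid Z)$ *on* if $z$ and $q$ are dependent in $H$ given $Z_{zq}$, and *off* otherwise. Call a port $(c,v)$ *closed* if $c\notin\mathrm{an}_H(v)$.

**Proposition 10.** *There is a solution $\alpha$ such that the switches that are on are exactly those of value 1, and every port of value 1 is closed. Moreover, $\overline{\mathcal M}(H)\subseteq\overline{\mathcal M}(G_\alpha)$.*

*Proof.* We use three implications.

(i) *If a switch is on, its out-ports are closed.* We have $z\perp r\mid Z_{zq}$, and $q$ is dependent on both $z$ and $r$ given this set. Apply Lemma 1(b).

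(ii) *If the out-port of a link is closed, so is its in-port.* This follows from Lemma 9(c).

(iii) *If a switch $(z,q\mid Z)$ is off, then $Z\subseteq\mathrm{an}_H(\{z,q\})$.* In $G_{\mathbf 0}$, each $c\in Z$ is a parent of $z$ and a neighbour of $q$. So every set separating $z$ from $q$ in $H$ contains $c$. Apply Lemma 1(a).

A ring enters each of its junctions at an in-port $(c,z)$ for which the switch $(z,q\mid Z)$ has $c\in Z$ and $q\notin D(c)$. By (iii) and Lemma 9(a), this switch is on whenever that port is closed. With (i) and (ii), each switch on a ring thus forces the next one. Let $\alpha_i=1$ if all switches on ring $i$ are on, and $\alpha_i=0$ if none are. The same implications give all the imposed inequalities.

Consider a $\vee$-gate with $\alpha_i=1$, so that $(h,z_1)$ is closed. If the first switch is off, then $h\in\mathrm{an}_H(w)$ by (iii). If the second is off, then $h\notin\mathrm{an}_H(w)$ by Lemma 1(b), because $h$ is adjacent to both $z_2$ and $w$ in $G_{\mathbf 0}$. So they are not both off, and $\alpha_i=\alpha_j\vee\alpha_k$.

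Consider a $\wedge$-gate with $\alpha_j=\alpha_k=1$. Again $(h,z_1)$ is closed. Given $\{u\}\cup Q_J$, the nodes $z_2$ and $w$ are separated, while $h$ is dependent on both. So $h\notin\mathrm{an}_H(w)$, and the first switch is on by (iii). Whenever that switch is on, the receiver on ring $i$ gives $\alpha_i=1$. Together with the imposed inequalities, this shows that the first switch is on iff $\alpha_i=1$, and that $\alpha_i=\alpha_j\wedge\alpha_k$.

Every in-port of value 1 has a link from an out-port with the same label. So all ports of value 1 are closed, by (i) and (ii). Finally, $H$ satisfies the separations of Proposition 8 for $G_\alpha$, and Lemma 2 applies. ∎

### 4.2. Excluding Further Equality Constraints

A graph with bows can impose constraints that are not conditional independences, so the inclusion in Proposition 10 might still be strict. We exclude this by counting dimensions.

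Call a switch $(z,q\mid Z)$ that is on *free* if $z\leftrightarrow q$ is in $H$, and no neighbour of $z$ in $G_{\mathbf 0}$ lies in $\mathrm{de}_H(q)$. By Lemma 7(a,b), the second condition only needs checking inside the junction of the switch. By Lemma 9(a), any edge of $H$ between $z$ and $q$ is bidirected.

**Lemma 11.** *In a relay, a switch that is on is free. In a gate, at most one switch is on and not free.*

*Proof.* Let $c$ be an inner node and $z$ an in-sink of $J$, and put $A=\mathrm{an}_H(\{c,z\})\setminus\{c,z\}$. We use the following observation.

(∗) *If $c$ and $z$ are dependent given $A$ and nonadjacent in $H$, then some edge at $c$ has an arrowhead at an inner node of $J$ that lies in $A$.*

Indeed, the second node of a connecting path lies in $A$, so it is a collider and not a sink. If it were outside $J$, then by Lemma 9(b) it would be reached along a link edge leaving $J$. By Lemma 7(c) it would then not be in $A$.

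*Relay.* If the switch is on, $(u,z)$ is closed. As also $w\notin D(u)$, we have $u\notin\mathrm{an}_H(\{z,w\})$. The path $z\leftarrow u\leftrightarrow w$ of $G_{\mathbf 0}$ shows that $z$ and $w$ are dependent given any set without $u$. By (∗), they are adjacent. The set $D(w)$ consists of readers, which are not neighbours of $z$. So the switch is free.

*$\wedge$-gate.* We show that the first switch is free if it is on. In that case $\alpha_j=\alpha_k=1$, and both in-ports are closed. Neither $h$ nor $w$ can be an ancestor of $u$ or $z_2$. So (∗) shows that $u$ and $z_2$ are adjacent, and the edge must be $z_2\leftrightarrow u$. Since $z_2\perp w\mid\{u\}\cup Q_J$, no edge from $w$ has an arrowhead at $u$.

As in the previous proof, $h\notin\mathrm{an}_H(\{z_1,w\})$. By $G_{\mathbf 0}$, the nodes $z_1$ and $w$ are dependent given any set without $h$. Applying (∗) with $c=w$ shows that they are adjacent. Also $D(w)=\{r_1\}$ contains no neighbour of $z_1$.

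*$\vee$-gate.* Suppose both switches are on. Then all ports of the gate are closed. So $w$ has no proper descendants in $J$, and $z_1,z_2$ have no proper ancestors in $J$. It suffices to show that $w$ is adjacent in $H$ to $z_1$ or $z_2$.

Suppose not, and write $Q=Q_J$. The structural equation of $w$ has the form

$$X_w=\lambda X_h+\sum_{q\in Q}\lambda_qX_q+\epsilon_w .$$

By Lemma 9(b), all bidirected edges at $w$ stay in $J$. So $\epsilon_w$ is uncorrelated with $X_{z_1}$, $X_{z_2}$ and $X_Q$. The partial covariances therefore satisfy $\sigma_{z_lw\cdot Q}=\lambda\,\sigma_{z_lh\cdot Q}$ for $l=1,2$. Hence

$$\sigma_{z_1w\cdot Q}\;\sigma_{z_2h\cdot Q}=\sigma_{z_2w\cdot Q}\;\sigma_{z_1h\cdot Q}$$

on $\mathcal M(H)$, and thus on $\mathcal M(G_{\mathbf 0})$. In $G_{\mathbf 0}$, give nonzero parameters only to the edges $z_1\leftarrow u_1\leftrightarrow w$ and $z_2\leftrightarrow h$. The left side is then nonzero and the right side is zero, a contradiction. ∎

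**Proposition 12.** $\overline{\mathcal M}(H)=\overline{\mathcal M}(G_\alpha)$.

*Proof.* We regard functions of $\Sigma$ as polynomials in the parameters of $H$. It suffices to find $n+|E(G_\alpha)|$ of them that are algebraically independent. Let $\mathcal C$ consist of the variances and the covariances of pairs adjacent in $G_{\mathbf 0}$. They are independent on $\mathcal M(G_{\mathbf 0})$, and therefore on $\mathcal M(H)$. We add one function for each switch that is on.

*Step 1: one switch.* For a switch $g=(z,q\mid Z)$ that is on, let $t_g$ be the minor expressing $z\perp q\mid Z_{zq}$. It vanishes on $\mathcal M(G_{\mathbf 0})$ but not on $\mathcal M(H)$. Suppose $F(\mathcal C,t_g)=0$ on $\mathcal M(H)$ for a nonzero polynomial $F$. Dividing by a power of $t_g$, we may assume $F(\cdot,0)\ne0$. Restricting to $\mathcal M(G_{\mathbf 0})$ then gives a relation among $\mathcal C$, which is impossible. So $\mathcal C\cup\{t_g\}$ is independent.

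*Step 2: all switches that are on and not free.* Let $B$ consist of the anchors, the pendants, the nodes $w$ of all relays, and the nodes $u$ of those relays that receive no link from a gate. By Lemma 9, $B$ is ancestral in $H$, and the induced subgraph $H[B]$ is bow-free. Its adjacent pairs are adjacent in $G_{\mathbf 0}$. So its parameters $\theta_B$ are algebraic over the members $\mathcal C_B$ of $\mathcal C$ with both indices in $B$. These members in turn depend only on $\theta_B$.

A path in $G_{\mathbf 1}$ between different gates passes through the middle of a run. There, all inner nodes are in $B$, and all neighbours of sinks are in $B$. So each connected component $K$ of $G_{\mathbf 1}-B$ contains at most one gate.

Let $T_K$ consist of the members of $\mathcal C$ with an index in $K$. Add $t_g$ to it if the gate in $K$ has a switch $g$ that is on and not free. By Lemma 11 there is at most one such switch. By Step 1, $\mathcal C_B\cup T_K$ is independent, so $T_K$ is independent over $\mathbb R(\theta_B)$.

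All indices occurring in $T_K$ lie in $K\cup B$, which is ancestral in $H$. So $T_K$ depends only on $\theta_B$ and on the parameters of nodes and edges touching $K$. The latter sets of parameters are disjoint for different $K$. Hence the union of the $T_K$ is independent over $\mathbb R(\theta_B)$. It remains independent over $\mathbb R$ after adding $\mathcal C_B$.

*Step 3: the free switches.* Let $(z,q\mid Z)$ be free. As $z$ has no children in $H$, the parameter $\omega_{zq}$ occurs only in the covariances $\sigma_{zy}$ with $y\in\mathrm{de}_H(q)$. None of these is in $\mathcal C$. Neither does $\omega_{zq}$ occur in $t_{g'}$ or $\sigma_{z'q'}$ for another switch $g'=(z',q'\mid Z')$, because the only sink among their indices is $z'\ne z$. It does occur in $\sigma_{zq}$, with coefficient 1. So adding $\sigma_{zq}$ for each free switch preserves independence. ∎

This proves part 2 of Theorem 5, and with it Theorem 3.

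### 4.3. Gradedness, Meek's Conjecture and Covering

In a graded poset, all maximal chains of an interval have the same length. Gradedness is also necessary for the generalized Meek conjecture, which asks for chains of single-edge steps between nested models. Taking for $P$ the five-element poset with maximal chains of lengths two and three gives the following.

**Corollary 13.** *For all sufficiently large $n$, none of the six posets is graded. In particular, the generalized Meek conjecture fails for MAGs and for ancestral graphs.*

For MAGs, Lemma 2 shows that inclusion of algebraic models is the same as reverse inclusion of the sets of m-separations. So Theorem 3 and Corollary 13 also hold for Markov equivalence classes of MAGs ordered by their independences, with no assumption of linearity.

For DAGs, one model covers another iff it contains it and has one more edge (Chickering, 2002). With latent confounders, no comparably simple test exists unless P = NP.

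**Corollary 14.** *Given two MAGs with strictly nested models, it is coNP-hard to decide whether one model covers the other, in any of the six posets. In the poset of MAGs, the problem is coNP-complete.*

*Proof.* We encode satisfiability as the existence of a nonconstant solution, a problem studied by Creignou and Hébrard (1997). Given a 3-CNF formula, take a Boolean variable for each literal, and two more variables $a$ and $b$. For each pair of complementary literals $\ell,\bar\ell$, impose $a=\ell\vee\bar\ell$ and $b=\ell\wedge\bar\ell$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a new variable $d$ and impose $d=\ell_1\vee\ell_2$ and $a=d\vee\ell_3$.

If $a=0$ the solution is $\mathbf 0$, and if $b=1$ it is $\mathbf 1$. The remaining solutions are exactly the satisfying assignments. By Theorem 5, $\overline{\mathcal M}(G_{\mathbf 1})$ covers $\overline{\mathcal M}(G_{\mathbf 0})$ iff the formula is unsatisfiable.

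In the poset of MAGs, an intermediate MAG certifies a negative answer. The certificate can be checked in polynomial time by Lemma 2, because each nonadjacent pair of a MAG is separated by its other ancestors (Richardson and Spirtes, 2002). ∎

## 5. Discussion and Conclusion

The failure of gradedness found by Van Ommen and Roelfsema (2026) is one instance of a general phenomenon. In each of the six classes, a property that holds for all intervals, for all $n$, must hold for every finite bounded poset. For example, taking face posets for $P$ shows that open intervals have the homotopy types of all finite simplicial complexes. Restricting the search space to MAGs does not help, and neither does enlarging it with bows.

The number of nodes in Theorem 3 is optimal up to the exponent. There are $2^{\Omega(m^2)}$ non-isomorphic bounded posets with $m$ elements and only $2^{O(n^2)}$ pairs of ADMGs on $n$ nodes, so some posets need $n=\Omega(m)$.

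Our graphs are much larger than those in the computations of Van Ommen and Roelfsema, and our results are consistent with their findings for $n\le5$. We have not determined the smallest $n$ for which the poset of MAGs fails to be graded. Their questions on coatomicity concern the whole poset rather than its intervals, and Theorem 3 does not decide them.
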